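# Relatively Complete Verification of Hybrid Active Objects using Weighted Post-Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-regions reduce the safety of Hybrid Active Objects to one formula of differential dynamic logic ($d\mathcal L$) per method. The known soundness theorem needs a separate justification of the regions, covers only locally terminating, time-divergent runs and, as we show, has no converse. We extend the method by ghost registers that add up weights of pending processes, messages, futures and objects. For a core calculus of HABS with polynomial ODEs, the resulting proof obligations, still one per method, imply safety of all runs with no hypothesis on the regions. If the ODE solutions exist for all future time, the converse holds as well: a program is safe exactly if the obligations for a computable annotation with scalar registers are valid. For a class that is safe in an arbitrary environment, an annotation local to that class suffices. The weights behind these results are $d\mathcal L$-definable but discontinuous. In our scheme, continuous weights are insufficient in every dimension. For class-local verification with at most $N\ge2$ queued processes of $k\ge3$ variables each, polynomial weights suffice, and their worst-case dimension is $\Theta(Nk)$.

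## 1 Introduction

A distributed hybrid system may create any number of components and keep any number of requests pending while its physical state changes. Hybrid Active Objects, as realized in the language HABS, model such systems with classes, asynchronous calls and futures. Kamburjan (2021, 2023) showed how to verify them with one $d\mathcal L$ formula per method. The formula demands that the object invariant survives the dynamics within a *post-region*, a set that is meant to contain all states passed before the next process runs.

His main theorem (Kamburjan 2023, Thm. 1) says that if the post-regions do contain these states, then validity of the formulas implies safety of all locally terminating, time-divergent runs. For an extended scheme, we remove the hypothesis and the restriction on runs, and we prove a converse.

**Challenge.** Consider a tank whose clients book a quantity `q` and then open an inlet for `q` time units. All fields start at 0.

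```
class Tank {                     // invariant: level <= 10
  Real level, rate, booked;      // dynamics:  level' = rate
  Unit pour(Real q) {            // requires:  q >= 0
    await booked + q <= 10;
    booked = booked + q; rate = rate + 1;
    D = now + q; await now >= D;
    rate = rate - 1;
  }
}
```

The class has no controller and no call to itself, so all three analyses of Kamburjan (2023) return the region $\mathsf{true}$. This is too coarse, because one process may terminate while other inlets are open. The region $\mathtt{level}\le10$ satisfies the hypothesis of his theorem, but showing this is the original problem. Safety depends on the deadlines of unboundedly many suspended processes, which an invariant over fields cannot mention.

**Weighted Post-Regions.** We give each pending process a vector as its *weight*, and let the invariant mention the sum $W$ of these weights. The region $\Psi$ may depend on $W$, too. It can then be justified by induction over the queue:

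$$\Psi(0),\qquad \neg\mathsf{grd}_p\wedge\Psi(Y)\rightarrow\Psi(Y+w_p).$$

The second formula concerns a single suspension point $p$, with guard $\mathsf{grd}_p$ and weight $w_p$. It therefore becomes part of the obligation of one method. For the tank, the weight $(1,\mathtt D)$ suffices. A second sum, over objects, messages and futures, handles objects whose safety depends on other objects.

**Contributions.** We work in a core calculus with polynomial ODEs, in which the timed and blocking statements of HABS are abbreviations.

1. The weighted obligations imply safety of all runs, including deadlocking, diverging and time-convergent ones (Thm. 1).
2. If the ODE solutions exist for all future time, every safe program has an annotation with valid obligations (Thm. 2, our main result). For the unweighted scheme this fails, whatever regions are used (Prop. 1).
3. Class-local annotations verify exactly the classes that are safe in an arbitrary environment (Thm. 3).
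4. For such classes with bounded queues, we determine the worst-case dimension of polynomial weights up to a constant factor. With unbounded queues, continuous or semialgebraic weights are insufficient in every dimension (Thm. 4).

Completeness is relative to validity in $d\mathcal L$, in the sense of Cook (1978).

**Structure.** Sec. 2 fixes notation and Sec. 3 the language. Sec. 4 presents the scheme and the results. Sec. 5 discusses related work and Sec. 6 concludes. The longer proofs are in the appendix.

**Origin of Ideas.** Post-regions and the translation of methods with a failure flag are due to Kamburjan. Additive ghost state and the encoding of multisets by sums are also known. Sec. 5 gives the sources.

## 2 Preliminaries: Differential Dynamic Logic

We use $d\mathcal L$ over the reals with its standard semantics (Platzer 2018). Hybrid programs are built from assignments $x:=e$ and $x:=*$, tests $?\varphi$ of arbitrary formulas, polynomial ODEs $\{\mathsf{ode}\,\&\,\psi\}$, sequence, choice $\cup$ and iteration ${}^*$. The formulas $[\alpha]\varphi$ and $\langle\alpha\rangle\varphi$ state that $\varphi$ holds after all runs of $\alpha$ and after some run, respectively.

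A total function is *definable* if a formula defines its graph. We use such functions as terms, except in the right-hand sides of ODEs. They can be eliminated by quantifiers and tests.

The variable $\mathsf{now}$ is a clock. With a fresh variable $T$, let

$$\mathsf{flow}(\mathsf{ode},\psi)\equiv T:=*;\ \{\mathsf{ode},\mathsf{now}'=1\ \&\ (\mathsf{now}<T\rightarrow\psi)\};\ ?\,\mathsf{now}=T .$$

This program follows the ODE for any duration $\delta\geq0$ such that $\psi$ holds on the half-open interval $[0,\delta)$. Duration 0 is always possible, and two consecutive runs form a run. We write $\mathsf{wait}(\psi)$ if only the clock evolves.

Let $P$ be a formula with a distinguished vector of variables $Y$. Then $P(a)$ evaluates $P$ at $Y=a$ and leaves its other variables, the parameters, unchanged. We say that $P$ *absorbs* $a$ if

$$P\lhd a\ \equiv\ \forall Y.\ P(Y)\rightarrow P(Y+a).$$

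For a definable set $S$ of vectors, the formula

$$\mathsf{Sum}\,S\equiv\langle(y:=*;\ ?\,y\in S;\ Y:=Y-y)^*\rangle\,Y=0$$

says that $Y$ is a finite sum of elements of $S$. It holds at 0 and absorbs every element of $S$.

## 3 Hybrid Active Objects

### 3.1 Syntax

All values are reals, including the names of objects and futures. A program is a finite set of classes. A class $C$ has fields $\bar x$, a polynomial ODE $\mathsf{ode}_C$ over them, and methods. Non-physical fields have derivative 0. One of them is the read-only name $\mathsf{this}$.

A method $m$ has local variables $\bar l$, which include its parameters and its read-only future $\mathsf{fid}$. It has the form $\mathtt{await}_m\ \varphi;\ s;\ \mathtt{return}\ e$, where

$$
\begin{aligned}
s::={}&\mathtt{skip}\mid v=e\mid v=*\mid s;s\mid \mathtt{if}(\varphi)\,s\ \mathtt{else}\ s\mid \mathtt{while}(\varphi)\,s\mid \mathtt{await}_p\ g\\
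&\mid v=\mathtt{this}!m(\bar e)\mid v=e!m(\bar e)\mid v=\mathtt{new}\ C(\bar e),\\
g::={}&\varphi\mid \varphi\wedge e?v .
\end{aligned}
$$

Expressions $e$ and conditions $\varphi$ are arithmetic over $\bar x$, $\bar l$ and $\mathsf{now}$, with division made total. The guard $e?v$ waits for the future $e$ and stores its value in $v$. The statement $v=*$, which HABS lacks, reads an arbitrary input.

Every `await` has a unique *point* $p$. The *leading* point of a method is identified with the method, and all other points are *inner*. We write $\mathsf{cont}_p$ for the statement that remains after $p$, including further iterations of enclosing loops and the final `return`.

The constructor $C.\mathsf{init}$ is a method with guard $\mathsf{true}$ that only `new` calls. The other methods are public or private, and private ones are called only by $\mathtt{this}!m$. The main block is the parameterless constructor of a class $\mathsf{Main}$. Examples omit trivial guards and returns.

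We read the remaining constructs of HABS as abbreviations.

- `await duration(e)` is `D = now + e; await now >= D`, for a fresh local `D`.
- A *blocking* wait for $g$ is `lock = 1; await g; lock = 0`. In a class that uses it, the guards of all non-blocking waits, except the constructor's leading one, get the conjunct $\mathtt{lock}=0$.
- `v = e.get` and `duration(e)` are blocking waits for a future and a timer.

Objects interleave only at `await` and `return`. Interleaving of single statements is obtained by putting a blocking wait for $\mathsf{true}$ between them. Where the printed rules and the prose of Kamburjan (2023) differ, we follow the prose: resolved futures stay readable, time passes for blocked objects, and timers expire after the given duration.

### 3.2 Runtime Semantics

A *configuration* consists of the clock $\mathsf{now}$, the next fresh name $n$, finitely many objects, and a finite multiset of *items*. An object has a class, a heap $\bar x$, and a *queue*, which is a finite multiset of processes $(p,\bar l)$. An item is a message $\mathsf{msg}(m,o,\bar l)$, an unresolved future $\mathsf{open}(f)$, or a resolved future $\mathsf{done}(f,r)$.

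The *tasks* of an object $o$ are its processes and the messages to $o$ for public methods of its class.

- A task with guard $\varphi$ is *enabled* if $\varphi$ holds, and *disabled* otherwise.
- A task with guard $\varphi\wedge e?v$ is enabled if $\varphi$ holds and some $\mathsf{done}(e,r)$ is present. It is disabled if $\varphi$ fails or $\mathsf{open}(e)$ is present.
- A constructor message is a task that is always enabled and never disabled.

In well-typed programs that never call or poll a null reference, the two notions are complementary. A configuration is *quiescent* if all its processes and messages are disabled tasks.

**Definition 1 (Transitions).** There are two kinds of steps.

A *segment* removes an enabled task at a point $p$. For a constructor message, it first creates the addressed object, with an empty queue and all fields except $\mathsf{this}$ set to 0. For a guard $\varphi\wedge e?v$, it stores the value of the future in $v$. It then executes $\mathsf{cont}_p$ up to and including the next `await` or `return`. Let $\bar a$ be the locals of a called method, with future $n$, arguments $\bar e$, and all other variables 0.

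- $v=\mathtt{this}!m(\bar e)$ adds $(m,\bar a)$ to the queue, and $v=e!m(\bar e)$ adds the item $\mathsf{msg}(m,e,\bar a)$. Both then add $\mathsf{open}(n)$, store $n$ in $v$, and increment $n$.
- $v=\mathtt{new}\ C(\bar e)$ acts as $v=n!C.\mathsf{init}(\bar e)$.
- $\mathtt{await}_q\ g$ adds $(q,\bar l)$ to the queue.
- $\mathtt{return}\ e$ replaces $\mathsf{open}(\mathsf{fid})$ by $\mathsf{done}(\mathsf{fid},e)$.

Let $\kappa_s$ result from a configuration $\kappa$ by letting the clock and all heaps evolve for time $s$. A *time step* leads from $\kappa$ to $\kappa_\delta$, for $\delta>0$, if $\kappa_\delta$ exists and $\kappa_s$ is quiescent for all $s\in[0,\delta)$.

Guards are thus urgent, and every intermediate state of a time step is itself reachable. Initially $\mathsf{now}=0$, $n=2$, and there are no objects. The only items are $\mathsf{open}(1)$ and the message for $\mathsf{Main}.\mathsf{init}$ with name and future 1.

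We only consider configurations with the following properties, which all steps preserve. Objects and constructor messages have distinct names below $n$. Processes and messages have distinct futures below $n$, each with its $\mathsf{open}$ item. Private methods get no messages, and constructors are not queued at their leading point.

### 3.3 Runs and Safety

A *specification* gives each class two formulas $\mathsf{inv}_C$ and $\mathsf{rest}_C$ over its fields. It gives each method a precondition $\mathsf{pre}_m$ over its parameters and a postcondition $\mathsf{post}_m$ over the fields and $\mathsf{result}$. The main block has the precondition $\mathsf{true}$. We let every $\mathsf{pre}_m$ additionally state that all locals other than $\mathsf{fid}$ and the parameters are 0.

**Definition 2 (Safety).** A program is *safe* if the following hold for every reachable configuration.

- **(S1)** Every object of class $C$ satisfies $\mathsf{inv}_C$.
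- **(S2)** If the configuration is quiescent, every object of class $C$ satisfies $\mathsf{rest}_C$.
- **(S3)** In every segment started there, finished or not, all calls and creations satisfy their preconditions, and a `return` satisfies its postcondition.

Kamburjan requires an invariant $I$ whenever the object is inactive or time advances. This corresponds to $\mathsf{inv}_C\equiv(\mathtt{lock}=0\rightarrow I)$ and $\mathsf{rest}_C\equiv I$. Unlike him, we exclude no runs.

A program is *forward complete* if the ODE solutions from all reachable heaps exist for all future time. Kamburjan's semantics presupposes this, since its dynamics are functions on $\mathbb R^+$. We need it only for Thm. 2.

## 4 Weighted Post-Regions for Distributed Systems

### 4.1 Unweighted Post-Regions

Better regions alone cannot make the original scheme complete.

**Example 1.** The program $\mathsf{Twin}_{N,k}$ is defined for $N\in\{1,2,\dots,\infty\}$ and $k\geq1$. Here `a` and `val` are $k$-tuples, all derivatives are 0, and for $N=\infty$ the guard is $\mathsf{true}$.

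```
class Twin {                     // invariant: bad == 0
  Real cnt, key, val, bad;
  put(a) { await cnt + 1 <= N; cnt = cnt + 1;
           f = this!left(cnt, a); f = this!right(cnt, a); }
  private left(i, a)  { key = i; val = a; }
  private right(i, a) { if (key == i && val != a) bad = 1; }
}
{ o = new Twin(); c = *;
  while (c > 0) { a = *; f = o!put(a); c = c - 1; } }
```

Each index $i\ge1$ is issued at most once, with one argument $a_i$, and $\mathtt{key}=i$ implies $\mathtt{val}=a_i$. So the invariant holds however `put` is called.

**Proposition 1.** *Take the class of $\mathsf{Twin}_{2,1}$ with the main block `o = new Twin(); o!put(0); o!put(1);`. This program is safe and all its processes terminate. No post-region generator, contracts, and invariant $I$ implying $\mathtt{bad}=0$ make all obligations of Kamburjan (2023, Sec. 5.1) valid.*

*Proof.* Safety was shown above. Both calls of `put` pass their guard, so all processes terminate.

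The obligation for a method starts from any heap satisfying $I$ and any parameters satisfying the precondition. It checks the preconditions of all calls, and it checks $I$ at termination, whatever the region is. Suppose that all obligations are valid.

The constructor gives $I$ for the zero heap, and the main block gives $\mathsf{pre}_{\mathtt{put}}(0)$ and $\mathsf{pre}_{\mathtt{put}}(1)$. Executing `put` from the zero heap with these arguments gives $\mathsf{pre}_{\mathtt{right}}(1,0)$ and $\mathsf{pre}_{\mathtt{left}}(1,1)$. Hence $I$ holds after executing `left(1,1)` and then `right(1,0)` from the zero heap. But there $\mathtt{bad}=1$. ∎

### 4.2 General Weighted Regions

Each object has two ghost registers. The register $W$ is the weight of its queue, and $V$ is the weight that the object itself had at the end of its last segment. A global register $Z$ adds up the $V$ of all objects and the weights of all items. We write $Z_0$ for its initial value.

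**Definition 3 (Annotation).** An *annotation* of dimension $(d,d')$ consists of

- definable weights $w_p(\bar l)\in\mathbb R^d$ for all points, $u_C(\bar x,W,\mathsf{now})\in\mathbb R^{d'}$ for all classes, and $u(\cdot)\in\mathbb R^{d'}$ for items;
- for each class, formulas $I_C(\bar x,W,V,\mathsf{now})$, $\Omega_C(Y)$ and $\Psi_C(Y)$, where $\Psi_C$ has the parameters $\bar x,Z,\mathsf{now}$;
- formulas $J(Z,n,\mathsf{now})$, $\Omega(Y)$ and $\Psi(Y)$, where $\Psi$ has the parameters $Z,\mathsf{now}$.

The formulas $I_C$ and $J$ are invariants, and $\Omega_C$ and $\Omega$ approximate the possible sums. The *regions* $\Psi_C$ and $\Psi$ approximate the sums for which time may pass.

We use the following abbreviations. The first one says that a task at $p$ may be disabled.

$$
\begin{aligned}
\mathsf{off}_p&\equiv\begin{cases}\neg\varphi&\text{for the guard }\varphi\\ \neg\varphi\vee\Omega(Z-u(\mathsf{open}(e)))&\text{for the guard }\varphi\wedge e?v\end{cases}\\
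\mathsf{obj}_C&\equiv I_C\wedge\Omega(Z-V)\\
\mathsf{pr}_C&\equiv[\mathsf{flow}(\mathsf{ode}_C,\ \exists Z.\,\Psi_C(W))]\,I_C\\
u_m&=u(\mathsf{msg}(m,\mathsf{this},\bar l))
\end{aligned}
$$

A flag $\mathsf{cll}$ records failures. Let $\mathsf{assert}\ \varphi\equiv\mathsf{if}(\neg\varphi)\ \mathsf{cll}:=1$ and $\mathsf{assume}\ \varphi\equiv\,?(\mathsf{cll}=0\rightarrow\varphi)$. The following programs gain and release control.

$$
\begin{aligned}
\mathsf{enter}&\equiv \bar x,W,V,Z,n:=*;\ \mathsf{assume}(J\wedge\mathsf{obj}_C);\ Z:=Z-V\\
\mathsf{leave}&\equiv V:=u_C;\ Z:=Z+V;\ \mathsf{assert}(J\wedge\mathsf{pr}_C)\\
\mathsf{take}_p&\equiv W:=W-w_p;\ \mathsf{assume}\ \Omega_C(W)\\
\mathsf{recv}_m&\equiv Z:=Z-u_m;\ \mathsf{assume}\ \Omega(Z)\\
\mathsf{fire}_p&\equiv\begin{cases}\mathsf{assume}\ \varphi&\text{for the guard }\varphi\\ r:=*;\ \mathsf{assume}\big(\varphi\wedge\Omega(Z-u(\mathsf{done}(e,r)))\big);\ v:=r&\text{for the guard }\varphi\wedge e?v\end{cases}\\
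\mathsf{sched}_p&\equiv\begin{cases}\bar x,W:=0;\ \mathsf{this},Z,n:=*;\ \mathsf{assume}\ J;\ \mathsf{recv}_p&\text{if }p\text{ is a constructor}\\ \mathsf{enter};\ (\mathsf{take}_p\cup\mathsf{recv}_p);\ \mathsf{fire}_p&\text{if }p\text{ is a public method}\\ \mathsf{enter};\ \mathsf{take}_p;\ \mathsf{fire}_p&\text{otherwise}\end{cases}
\end{aligned}
$$

The translation $\mathsf{trans}$ maps `skip`, assignments, sequence and branching to their $d\mathcal L$ counterparts. It treats `new` as the call given in Def. 1. With $\mathsf{fresh}_v\equiv Z:=Z+u(\mathsf{open}(n));\ v:=n;\ n:=n+1$, the other cases are:

$$
\begin{aligned}
\mathsf{trans}(\mathtt{while}(\varphi)\,s)&\equiv\mathsf{while}(\mathsf{cll}=0\wedge\varphi)\ \mathsf{trans}(s)\\
\mathsf{trans}(v=\mathtt{this}!m(\bar e))&\equiv\mathsf{assert}\ \mathsf{pre}_m(\bar a);\ W:=W+w_m(\bar a);\ \mathsf{fresh}_v\\
\mathsf{trans}(v=e!m(\bar e))&\equiv\mathsf{assert}\ \mathsf{pre}_m(\bar a);\ Z:=Z+u(\mathsf{msg}(m,e,\bar a));\ \mathsf{fresh}_v\\
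\mathsf{trans}(\mathtt{await}_p\ g)&\equiv W:=W+w_p;\ \mathsf{leave};\ \mathsf{wait}(\exists\bar x,Z.\,\mathsf{off}_p);\ \mathsf{sched}_p\\
\mathsf{trans}(\mathtt{return}\ e)&\equiv\mathsf{assert}\ \mathsf{post}_m[e/\mathsf{result}];\ Z:=Z-u(\mathsf{open}(\mathsf{fid}))+u(\mathsf{done}(\mathsf{fid},e));\ \mathsf{leave}
\end{aligned}
$$

**Definition 4 (Proof Obligation Scheme).** The obligation of a method $m$ of class $C$ is the conjunction of

- **(B)** $\mathsf{cll}=0\wedge\mathsf{pre}_m\rightarrow[\mathsf{sched}_m;\ \mathsf{trans}(\mathsf{cont}_m)]\,\mathsf{cll}=0$,
- **(A1)** $(\Omega_C\lhd w_p)\wedge(\mathsf{off}_p\rightarrow\Psi_C\lhd w_p)$ for all points $p$ of $m$,
- **(A2)** $(\Omega\lhd u_m)\wedge(\mathsf{obj}_C\wedge\mathsf{off}_m\rightarrow\Psi\lhd u_m)$.

A constructor has the additional conjuncts

- **(A3)** $\Omega_C(0)\wedge\Psi_C(0)\wedge(\Omega\lhd u_C)\wedge(I_C\wedge\Psi_C(W)\rightarrow\Psi\lhd V)$,
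- **(I)** $J\wedge\mathsf{obj}_C\rightarrow\mathsf{inv}_C\wedge(\Psi_C(W)\wedge\Psi(Z)\rightarrow\mathsf{rest}_C)$.

The main block furthermore has

- **(A4)** $P(0)\wedge(P\lhd u(\mathsf{open}(f)))\wedge(P\lhd u(\mathsf{done}(f,r)))$ for $P\in\{\Omega,\Psi\}$,
- **(T)** $J(Z_0,2,0)\wedge(J\rightarrow[\mathsf{wait}(\Psi(Z))]\,J)$.

**Theorem 1 (Soundness).** *If all obligations for some annotation are valid, then the program is safe.*

The proof, given in the appendix, is an induction over the steps of a run. For time steps the order of the argument matters, because two claims about dense time must not justify each other. We derive $\Psi_C$ first, then $I_C$, then $\Psi$, and finally $J$. This is why $\mathsf{pr}_C$ does not assume $J$. For an object that is controlled from outside, $I_C$ can bound the physical state in terms of the time since the last call, while $J$ bounds that time. Condition (I) combines the two.

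An annotation is *local* if $d'=0$ and $J\equiv\Omega\equiv\Psi\equiv\mathsf{true}$. Then (A2), (A4) and (T) are trivial.

**Example 2.** We verify the tank from the introduction with a local annotation. The inner point has weight $(1,\mathtt D)$, and all other points have weight 0. Write $W=(K,S)$ and $\sigma=S-K\cdot\mathsf{now}$, which is the quantity still to be poured. Let $\Omega_C\equiv\mathsf{true}$ and

$$\Psi_C(W)\equiv\sigma\ge0,\qquad I_C\equiv \mathtt{rate}=K\ \wedge\ \sigma\ge0\ \wedge\ \mathtt{level}+\sigma=\mathtt{booked}\le10 .$$

Condition (A1) holds because a disabled process adds $\mathtt D-\mathsf{now}>0$ to $\sigma$. Along the dynamics, $\mathtt{level}+\sigma$ is constant, and $\sigma\ge0$ extends to the endpoint by continuity. So $I_C$ implies $\mathsf{pr}_C$.

The constructor establishes $I_C$. The first segment of `pour` adds $\mathtt q$ to both $\sigma$ and $\mathtt{booked}$. The translated wait ends with $\mathsf{now}\le\mathtt D$, and the guard gives $\mathsf{now}\ge\mathtt D$, so the second segment leaves $\sigma$ unchanged. Both segments change $\mathtt{rate}$ and $K$ equally. Finally, $I_C$ implies $\mathtt{level}\le10$.

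**Example 3.** Suppose that a class has controllers $m$ whose guards $\varphi_m$ mention only fields. Give each its own unit vector as weight, give all other points weight 0, and let $\Psi_C(Y)\equiv\bigwedge_m(Y_m\ge1\rightarrow\neg\varphi_m)$. If $I_C$ implies $W_m\ge1$ for all controllers, the region in $\mathsf{pr}_C$ is $\bigwedge_m\neg\varphi_m$. This is Kamburjan's structurally controlled region, with ordinary in place of weak negation. That the controllers are always pending is now checked by (B).

### 4.3 Canonical Regions

For completeness we need weights that lose no information. For a finite multiset $M$ and a function $f$, write $f(M)=\sum_{a\in M}f(a)$.

**Lemma 1 (Universal Weight).** *For each $k\geq 1$ there is a definable $\omega:\mathbb R^k\to\mathbb R$ such that $\omega(M)=\omega(M')$ implies $M=M'$ for all finite multisets.*

*Proof.* Enumerate the open boxes with rational corners computably as $B_1,B_2,\dots$, and let

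$$\omega(a)=\sum_{j:\,a\in B_j}2^{-j^2}.$$

A discrete loop $\alpha$ can compute an arbitrary initial sum $s$ of this series. So $\forall z.\,(y\le z\leftrightarrow[\alpha]\,s\le z)$ defines $y=\omega(a)$.

Let $\omega(M)=\omega(M')$. Let $c_j$ be the number of elements of $M$ in $B_j$ minus that of $M'$. Then $|c_j|\le K=|M|+|M'|$ and $\sum_jc_j2^{-j^2}=0$. Put $s_j=\sum_{i\le j}c_i2^{-i^2}$. The number $2^{j^2}s_j$ is an integer, and

$$|2^{j^2}s_j|\le K\sum_{i>j}2^{j^2-i^2}\le K\,2^{-2j}.$$

Hence $s_j=0$, and therefore $c_j=0$, for all large $j$.

Suppose that $M$ and $M'$ differ in the multiplicity of a point $a$. Infinitely many boxes contain $a$ and no other point of $M$ or $M'$. Each of them has $c_j\neq0$, a contradiction. ∎

We give every process, every item and every triple $(\bar x,W,t)$ of a class a *code* in a common space $\mathbb R^k$. It consists of an integer tag, the values, and padding zeros. The tag identifies the kind of the coded entity and its point, method or class.

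**Definition 5 (Canonical Annotation).** The dimension is $(1,1)$, and every weight is $\omega$ of the corresponding code. The formulas are as follows.

- $\Omega$ and all $\Omega_C$ are $\mathsf{Sum}\,\omega(\mathbb R^k)$, where $\omega(\mathbb R^k)$ is the image of $\omega$.
- $I_C$ says that $V=u_C(\bar x_0,W,t_0)$ for some $\bar x_0$ and $t_0\le\mathsf{now}$ such that $\mathsf{ode}_C$ leads from $\bar x_0$ to $\bar x$ in time $\mathsf{now}-t_0$.
- $\Psi_C$ is $\mathsf{Sum}\{w_p(\bar l)\mid p\text{ is a point of }C\text{ and }\mathsf{off}_p\}$.
- $\Psi$ is $\mathsf{Sum}\,S$. The set $S$ consists of the weights of all $\mathsf{open}$ and $\mathsf{done}$ items, all $u_m$ with $\mathsf{obj}_C\wedge\mathsf{off}_m$, and all $V$ with $I_C\wedge\Psi_C(W)$. Here $C$, its method $m$, and $\bar x,\bar l,W,V$ vary, while $Z$ and $\mathsf{now}$ are parameters.

To define $J$, let $\mathsf{sched}^\circ_p$ be $\mathsf{sched}_p$ with $\mathsf{true}$ for $J$ and without the nondeterministic choice of $Z$ and $n$. Let $\mathsf{seg}_p$ be

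$$\bar l:=*;\ \mathsf{cll}:=0;\ \mathsf{sched}^\circ_p;\ \mathsf{trans}(\mathsf{cont}_p),$$

with all assertions deleted and cut off after the first executed $\mathsf{leave}$. To cut it off, drop the $\mathsf{wait}$ and $\mathsf{sched}$ after each $\mathsf{leave}$, and let $\mathsf{leave}$ set a flag that disables all later commands and loops. Then $J(Z,n,\mathsf{now})$ says that the following program can end with these three values:

$$Z,n,\mathsf{now}:=Z_0,2,0;\ \Big(\mathsf{wait}(\Psi(Z))\cup\bigcup_p\mathsf{seg}_p\Big)^*.\tag{1}$$

The definition is not circular, and $I_C$ and $J$ are expressed by diamond modalities. The annotation is computable from the program and does not depend on the specification.

**Theorem 2 (Relative Completeness).** *For every forward complete program and every specification, the following are equivalent.*

1. *The program is safe.*
2. *All obligations for some annotation are valid.*
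3. *All obligations for the canonical annotation are valid.*

### 4.4 Class-Local Regions

The canonical $J$ describes the whole program. With a local annotation, in contrast, a class depends on other classes only through their preconditions. We can say exactly when this suffices.

**Definition 6 (Open Runs).** An *open run* of a class $C$ is a run of a single object, with the following changes to Def. 1.

- It begins with the constructor, at any time, with any name, and with any locals that satisfy the precondition.
- Between steps, the environment may start a public method with any locals that satisfy its precondition and guard.
- Items are discarded, and $n$ is arbitrary at the start of each segment.
- A guard $\varphi\wedge e?v$ may fire with any value when $\varphi$ holds, and it always counts as disabled.

The class is *safe in isolation* if its open runs satisfy (S1)–(S3).

Weights $w$ *identify the queues* of $C$ if $w(Q)=w(Q')$ implies $Q=Q'$, whenever $Q$ is the queue between two steps of an open run and $Q'$ is any finite multiset of pairs $(p,\bar l)$ of $C$.

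**Theorem 3 (Class-Local Completeness).** *A class is safe in isolation if and only if its obligations are valid for some local annotation. Any definable weights that identify its queues can be used. In particular, $d=1$ suffices.*

### 4.5 Polynomial Weights

The weights in Examples 2 and 3 are affine, whereas $\omega$ is discontinuous. The next theorem shows how far simple weights reach.

**Theorem 4 (Dimension).**

1. *Let $C$ be safe in isolation. Suppose that its queue has at most $N\geq1$ elements in open runs, and that each method has at most $k$ locals. Then its obligations are valid for a local annotation with polynomial weights and $d=2Nk+2$.*
2. *Suppose that the obligations of $\mathsf{Twin}_{N,k}$ are valid for an annotation, local or not, in which $w_{\mathtt{left}}$ is continuous or semialgebraic. Then $d\ge Nk$. For $N=\infty$ there is no such annotation.*

The class of $\mathsf{Twin}_{N,k}$ is safe in isolation, queues at most $2N$ processes, and has at most $k+2$ locals per method. So for queue bound $N\ge2$ and $k\ge3$ locals, the worst-case dimension of polynomial weights lies between $\lfloor N/2\rfloor(k-2)$ and $2Nk+2$. Part 1 restricts only the weights. The formulas of the annotation may still contain modalities.

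### 4.6 Discussion

For a fixed annotation and specification, each obligation contains the code of one method and the ODE of one class. Changing a method requires reproving only that method, as long as the annotation is kept. The user writes no ghost code, since the translation maintains the registers.

Completeness does not promise an annotation that survives every change, nor one that is easy to find. The canonical annotation encodes reachability, as is usual in such proofs. It shows that splitting the proof into methods loses no safe program. In practice one would start with counters and sums of deadlines, as in the examples.

## 5 Related Work

**Post-Regions.** The closest work is Kamburjan (2021, 2023). Kamburjan and Lienhardt (2023) build on his soundness theorem and use a type-and-effect system to derive regions from interactions between objects, including delegated control. We know of no earlier completeness theorem for post-regions. Prop. 1 applies to every analysis that only supplies regions to the original scheme, while Thm. 2 places no condition on the pattern of control.

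**Completeness for Hybrid Systems.** Platzer (2012) gives a relatively complete calculus for distributed hybrid systems that are modeled as one quantified hybrid program. Guelev et al. (2017) and Brieger et al. (2024) give relatively complete compositional calculi for CSP-style parallelism. These results concern other concurrency models and do not provide obligations per method for queues and futures.

**Discrete Concurrency.** Complete proof systems for untimed active objects are given by de Boer et al. (2007), Din and Owe (2014), and de Boer and de Gouw (2022). Completeness through auxiliary state and reachability goes back to Owicki (1976). Gavran et al. (2015) develop rely-guarantee reasoning for pending asynchronous calls. Weighted sums of tokens are the place invariants of coloured Petri nets (Jensen 1981), and ghost state in commutative monoids underlies logics such as Iris (Jung et al. 2015). We use such sums also to derive the region in which time may pass.

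**Sums of Multisets.** Wagstaff et al. (2019) show that discontinuous scalar sums can encode all finite sets of reals, whereas continuous ones need a dimension that grows with the set. Lemma 1 is a definable encoding of this kind. It uses a lacunary series, in the tradition of von Neumann (1928). Injective encodings with $2Nk+1$ coordinates are known from Dym and Gortler (2022), and Thm. 4(1) uses the same kind of dimension count. Thm. 4(2) combines the topological argument of Wagstaff et al. with an exchange of processes between runs. We claim no new result on encodings as such.

## 6 Conclusion

Weights let post-regions be justified within the obligations that use them. The resulting scheme has one $d\mathcal L$ formula per method and is sound for all runs. It is relatively complete for forward complete programs, and its local fragment is relatively complete for classes in isolation.

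**Future Work.** We have not implemented the scheme. Inferring polynomial weights automatically is a natural next step. It is also open which communication patterns admit polynomial weights for the global register.

## Appendix A Proofs

### A.1 Proof for Theorem 1

We equip every object $o$ with a value $V_o$ of the function $u_C$. Let $W_o$ be the weight of its queue. At the end of each segment of $o$, we set $V_o$ to $u_C(\bar x,W_o,\mathsf{now})$, and no other step changes it. Let $Z$ be the sum of all $V_o$ and all item weights.

A formula holds *at* $o$ if it holds for the heap of $o$, for $W_o$ and $V_o$, and for the $Z,n,\mathsf{now}$ of the configuration. A *partial sum* of $W_o$ or $Z$ omits any number of its summands.

A $d\mathcal L$ state *matches* a moment within a segment of $o$ if

- $\mathsf{cll}=0$, and $\bar x,\bar l,n,\mathsf{now}$ have their current values,
- $W$ is the weight of the current queue of $o$, and
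- $Z$ is the sum over the current items and all objects other than $o$.

**Lemma 2 (Translation).**

1. *Let $\alpha$ be what remains of a translated method after an assertion. If a state satisfies $[\mathsf{assert}\ \varphi;\alpha]\,\mathsf{cll}=0$, then it satisfies $\varphi$.*
2. *Start $\mathsf{trans}(\mathsf{cont}_p)$ in a state that matches the moment at which a segment of $o$ begins to execute $\mathsf{cont}_p$. Until an assertion fails, its executions up to the first $\mathsf{leave}$ correspond statement by statement to the executions of the segment, with matching states. The assertions met are the conditions of (S3) and, last, $J\wedge\mathsf{pr}_C$ at $o$ in the successor configuration.*

*Proof.* (1) No command resets $\mathsf{cll}$. From a state with $\mathsf{cll}=1$, the program $\alpha$ has a terminating run: assumptions pass, loops exit, waits may take time 0, and all functions are total. A failed assertion would therefore yield a final state with $\mathsf{cll}=1$.

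(2) While $\mathsf{cll}=0$, assignments, branches and loops have the same semantics on both sides. A call, a creation, an `await` or a `return` adds or removes processes and items. Its translation adds or subtracts exactly their weights, and makes the same changes to $v$ and $n$. Finally, $\mathsf{leave}$ computes the new $V_o$ and adds it to $Z$. ∎

**Lemma 3 (Sums).** *Let (A1)–(A4) be valid. In every configuration:*

1. *$\Omega_C$ holds for all partial sums of $W_o$, and $\Omega$ for all partial sums of $Z$. Every disabled task at $p$ satisfies $\mathsf{off}_p$.*
2. *If the configuration is quiescent, then $\Psi_C(W)$ holds at every object.*
3. *If it is quiescent and $I_C$ holds at every object, then $\Psi(Z)$ holds.*

*Proof.* Each formula holds at 0, so it suffices that it absorbs all summands.

(1) For $\Omega_C$ and $\Omega$, absorption is unconditional. If $\mathsf{open}(e)$ is present, then $Z-u(\mathsf{open}(e))$ is a partial sum. This gives the claim on $\mathsf{off}_p$.

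(2) All processes satisfy $\mathsf{off}_p$, so (A1) applies.

(3) Futures are absorbed by (A4). Each $V_o$ is absorbed by (A3) and part 2. Each message is a disabled task of an object at which $\mathsf{obj}_C$ holds by part 1, so it is absorbed by (A2). ∎

For an inner point $p$, let

$$R_p\equiv[\mathsf{cll}:=0;\ \mathsf{wait}(\exists\bar x,Z.\,\mathsf{off}_p);\ \mathsf{sched}_p;\ \mathsf{trans}(\mathsf{cont}_p)]\,\mathsf{cll}=0 .$$

Its truth depends only on $\bar l$ and $\mathsf{now}$, because all other variables are written before they are read. A configuration is *good* if

- **(G1)** $J$ holds,
- **(G2)** $\mathsf{pr}_C$ holds at every object, and
- **(G3)** all messages and all processes at leading points satisfy their precondition, and all processes at inner points $p$ satisfy $R_p$.

**Lemma 4.** *Let all obligations be valid. Then a good configuration satisfies (S1)–(S3), and all its successors are good.*

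*Proof.* A flow of duration 0 shows that (G2) implies $I_C$ at every object. So (S1) and (S2) follow from (G1), Lemma 3 and (I).

*Case: time step from $\kappa$ to $\kappa_\delta$.* The registers and $n$ do not change. By Lemma 3(2), which uses no invariant, $\exists Z.\,\Psi_C(W)$ holds at every object of $\kappa_s$ for $s<\delta$. Hence (G2) gives $I_C$ in all $\kappa_s$ with $s\le\delta$. It also gives $\mathsf{pr}_C$ in $\kappa_\delta$, because flows concatenate.

Now Lemma 3(3) gives $\Psi(Z)$ for all $s<\delta$, and (T) gives $J$ in $\kappa_\delta$. Every process satisfies $\mathsf{off}_p$ for $s<\delta$ by Lemma 3(1). Since waits concatenate, $R_p$ is preserved.

*Case: segment of $o$ for a task at $p$.* Take a state with the locals of the task, the current time and $\mathsf{cll}=0$. It satisfies

$$[\mathsf{sched}_p;\ \mathsf{trans}(\mathsf{cont}_p)]\,\mathsf{cll}=0 .$$

For a leading point this follows from (G3) and (B). For an inner point it follows from $R_p$ with a wait of duration 0.

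Resolve the choices in $\mathsf{sched}_p$ by the actual values and the actual origin of the task. All assumptions hold: $J$ by (G1), $I_C$ by (G2), those on $\Omega$ and $\Omega_C$ by Lemma 3(1), and the guard because the task is enabled. We reach a matching state that satisfies $[\mathsf{trans}(\mathsf{cont}_p)]\,\mathsf{cll}=0$.

Follow any finite part of the segment using Lemma 2(2). The box formula for the remaining program stays true, so no assertion fails, by Lemma 2(1). This gives (S3), and (G3) for the new calls.

If the segment ends, its last assertion gives (G1), and (G2) at $o$. If it ends at $\mathtt{await}_q$, the remaining box formula is $R_q$ for the new process. Conditions (G2) for other objects and (G3) for other tasks mention only values that the segment does not change. ∎

The initial configuration is good by (T). By Lemma 4, all reachable configurations are good and the program is safe. ∎

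### A.2 Proof for Theorem 2

Clearly (3) implies (2), and (2) implies (1) by Thm. 1. Assume (1) and consider the canonical annotation. Conditions (A1)–(A4) hold by the definition of $\mathsf{Sum}$, so Lemma 3 is available. Lemma 1 yields the following fact.

> (∗) If $\Omega(\omega(M)-\omega(M'))$ holds for finite multisets $M$ and $M'$, then $M'$ is contained in $M$.

In a configuration, $Z=\omega(M)$, where $M$ consists of the codes of the items and, for each object $o$, the code with weight $V_o$.

**Lemma 5 (Decoding).** *Let $\kappa=\lambda_s$ for a reachable configuration $\lambda$ and some $s\ge0$. Let $Z,n,\mathsf{now}$ have their values in $\kappa$.*

1. *$\mathsf{obj}_C$ holds exactly for the values $\bar x,W,V$ of the objects of class $C$ in $\kappa$.*
2. *The runs of $\bar l:=*;\ \mathsf{cll}:=0;\ \mathsf{sched}^\circ_p$ correspond exactly to the ways of starting a segment at $p$ in $\kappa$, and end in matching states.*
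3. *$\Psi(Z)$ holds if and only if $\kappa$ is quiescent.*

*Proof.* Since the last segment of an object, its queue has not changed and its heap has only followed the ODE. So $I_C$ holds at every object of $\kappa$. By Lemma 3, actual objects satisfy $\mathsf{obj}_C$, actual segment starts pass the assumptions of $\mathsf{sched}^\circ_p$, and quiescence implies $\Psi(Z)$. We prove the converses.

(1) By $I_C$, the value $V$ is the weight of the code of a triple $(\bar x_0,W,t_0)$ of class $C$. By (∗), this code belongs to $M$, so $V=V_o$ for an object $o$ of class $C$. The formula $I_C$ also holds at $o$, and $V_o$ determines the code. Hence $W=W_o$, and $\bar x$ is the heap of $o$ by uniqueness of solutions.

(2) By part 1, $\mathsf{enter}$ selects an object $o$ of $\kappa$. By (∗), $\mathsf{take}_p$ passes only if $(p,\bar l)$ is in its queue. Likewise $\mathsf{recv}_p$ passes only if $\mathsf{msg}(p,\mathsf{this},\bar l)$ is an item, which also covers constructors. Finally, $\mathsf{fire}_p$ passes only if $\varphi$ holds and, for a future guard, $\mathsf{done}(e,r)$ is an item. So the task is enabled, and the registers have been updated as matching requires.

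(3) If $\Psi(Z)$ holds, then $Z$ is a sum of elements of $S$. Each is the weight of a code, and by Lemma 1 these codes form $M$. The tags determine which clause of $S$ applies to each code.

For a message, that clause provides values with $\mathsf{obj}_C\wedge\mathsf{off}_m$ in which $\mathsf{this}$ is the callee. By part 1 they are the values of the callee, so the message is disabled. It is not a constructor message, for which $\mathsf{off}_m$ is false.

For an object $o$, the clause provides values with $V=V_o$ and $I_C\wedge\Psi_C(W)$. As in part 1, they are the values of $o$. By Lemma 1, every process in its queue satisfies $\mathsf{off}_p$. By (∗), every such process is disabled. ∎

Consider one iteration of the loop in (1), started with the values $Z,n,\mathsf{now}$ of a reachable configuration $\kappa$. By Lemmas 5(2) and 2(2), the programs $\mathsf{seg}_p$ yield exactly the values of the segment successors of $\kappa$. By forward completeness, all $\kappa_s$ exist. So by Lemma 5(3), the wait yields exactly the values of $\kappa$ and of its time successors. By induction:

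> (∗∗) $J$ holds exactly for the values $Z,n,\mathsf{now}$ of the reachable configurations.

Condition (T) holds by the definition of $J$. Condition (I) follows from (∗∗), parts 1 and 3 of Lemma 5, and (S1) and (S2).

Suppose that (B) fails. Then some run from $\mathsf{cll}=0$ has a first failing assertion. Consider the last program $\mathsf{sched}_p$ executed before it. This program chose $Z$ and $n$ such that $J$ holds, and then acted as $\mathsf{sched}^\circ_p$. By (∗∗) and Lemma 5(2), it ended in a state matching the start of a segment from a reachable configuration.

The failing assertion occurs no later than the next $\mathsf{leave}$. By Lemma 2(2), it is either a condition of (S3), or $J\wedge\mathsf{pr}_C$ in the successor configuration. The conditions of (S3) hold by safety, and $J$ holds by (∗∗). The formula $\mathsf{pr}_C$ holds because $V$ has just been set to $u_C(\bar x,W,\mathsf{now})$, so every state on the solution from $\bar x$ satisfies $I_C$. This is a contradiction. ∎

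### A.3 Proof for Theorem 3

*If.* The proofs of Lemmas 2–4 apply to open runs. With a local annotation, all assumptions and assertions on $J$, $\Omega$ and $\Psi$ are true. Thus $\mathsf{sched}_p$ admits every name, every value of $n$, every external call and every value of a future. For future guards, $\mathsf{off}_p$ is true, as Def. 6 requires. External calls and the constructor satisfy their preconditions by Def. 6, so (B) applies to them.

*Only if.* Let $w$ identify the queues. With $p$ ranging over the points of $C$, put

$$\Omega_C\equiv\mathsf{Sum}\{w_p(\bar l)\},\qquad\Psi_C\equiv\mathsf{Sum}\{w_p(\bar l)\mid\mathsf{off}_p\}.$$

Then (A1) and (A3) hold. For the queue $Q$ of an open run, identification gives two equivalences:

- $\Omega_C(w(Q)-w_p(\bar l))$ holds if and only if $(p,\bar l)\in Q$.
- $\Psi_C(w(Q))$ holds if and only if all processes of $Q$ count as disabled.

Build $\mathsf{seg}'_p$ like $\mathsf{seg}_p$, but replace $\mathsf{enter}$ by $n:=*$ and $\mathsf{recv}_m$ by $?\mathsf{pre}_m$. Let $I_C(\bar x,W,\mathsf{now})$ say that the following program can end with these values:

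$$n,\mathsf{now}:=*;\ \mathsf{seg}'_{C.\mathsf{init}};\ \Big(\mathsf{flow}(\mathsf{ode}_C,\Psi_C(W))\cup\bigcup_{p\neq C.\mathsf{init}}\mathsf{seg}'_p\Big)^*.$$

By the two equivalences, Lemma 2(2) and induction, $I_C$ holds exactly for the values reached in open runs. So (I) follows from safety in isolation. By construction, $I_C$ implies $\mathsf{pr}_C$.

For (B), consider again a first failing assertion and the last $\mathsf{sched}_p$ before it. If $p$ is the constructor, it starts an open run, since (B) assumes the precondition. Otherwise it selected a state of an open run. It then selected either an enabled process of the queue, or an external call whose guard it tested and whose precondition (B) assumes.

In each case, the run follows a segment of an open run. Its contracts hold by (S3), and its final state satisfies $I_C$ and hence $\mathsf{pr}_C$. So no assertion fails.

By Lemma 1, the canonical weights identify all queues, which gives $d=1$. ∎

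### A.4 Proof for Theorem 4

We use standard facts on semialgebraic sets (Bochnak et al. 1998). Semialgebraic maps do not increase dimension. A semialgebraic set whose projection has dimension at most $a$, with fibers of dimension at most $b$, has dimension at most $a+b$. A semialgebraic set of less than full dimension is nowhere dense. A semialgebraic function on $\mathbb R^k$ is continuous on some open ball.

*Part 1.* Code processes in $\mathbb R^{k+1}$ by their tag and locals. Let $P:\mathbb R^{k+1}\to\mathbb R^L$ list all monomials of degree less than $2N$.

Let $Q\ne Q'$ have at most $N$ elements each, and let their multiplicities differ at $a$. Together they have at most $2N$ distinct points. A product of at most $2N-1$ affine functions is therefore 1 at $a$ and 0 at the other points. Its sums over $Q$ and $Q'$ differ, so $P(Q)\ne P(Q')$.

The set $\Delta$ of all these differences $P(Q)-P(Q')$ omits 0 and is semialgebraic. Its dimension is at most $2Nk$, because there are finitely many choices of sizes and tags. Let $r=2Nk+1$. The pairs $(A,y)\in\mathbb R^{r\times L}\times\Delta$ with $Ay=0$ form a set of dimension at most

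$$2Nk+r(L-1)<rL.$$

Its projection to the matrices is nowhere dense. So some rational matrix $A$ has $Ay\neq0$ for all $y\in\Delta$.

Take the weight $w=(1,AP)$. If $w(Q)=w(Q')$ and $|Q|\le N$, the first coordinate gives $|Q'|=|Q|$, and the others then give $Q=Q'$. So $w$ identifies the queues, and Thm. 3 applies.

*Part 2.* Suppose that $d<Nk$, and choose a finite $H\le N$ with $d<Hk$. For $a=(a_1,\dots,a_H)\in\mathbb R^{Hk}$, run the main block with $\mathtt c=H$ and these inputs. Then run the constructor and the $H$ calls of `put` in order.

This reaches a configuration $\kappa(a)$ at time 0. Its queue holds the processes $\mathtt{left}(i,a_i)$ and $\mathtt{right}(i,a_i)$ for $i\le H$. The future $f_i$ of the $i$-th `left` process does not depend on $a$. By Lemma 4, $\kappa(a)$ is good.

For each $i$, choose an open ball $U_i\subseteq\mathbb R^k$ on which $w_{\mathtt{left}}(f_i,i,\cdot)$ is continuous. Then

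$$F(a)=\sum_{i=1}^H w_{\mathtt{left}}(f_i,i,a_i)$$

is a continuous map from the open set $\prod_iU_i\subseteq\mathbb R^{Hk}$ to $\mathbb R^d$. Since $d<Hk$, invariance of domain shows that it is not injective. Let $F(a)=F(b)$ with $a_i\ne b_i$ for some $i$.

In $\kappa(a)$, replace the `left` processes by those of $\kappa(b)$. No heap, name or register changes, so (G1) and (G2) still hold. The new processes satisfy (G3) because $\kappa(b)$ is good. The mixed configuration is therefore good.

From it, run $\mathtt{left}(i,b_i)$ and then $\mathtt{right}(i,a_i)$. By Lemma 4, the result is good and satisfies the invariant $\mathtt{bad}=0$. But `right` has just set $\mathtt{bad}$ to 1, a contradiction. ∎
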